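# Strong Convergence of a Hybrid Projection Algorithm with Vanishing Parameters, and Its Sharp Exponents in Infinite-Dimensional $L_p$, $1<p\le2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hybrid projection algorithm of Chuayjan and Thianwan for a common solution of an equilibrium problem, an inverse-strongly-monotone variational inequality, and two relatively quasi-nonexpansive fixed point problems. In a smooth, 2-uniformly convex Banach space we prove strong convergence under divergence conditions on the control sequences. In $L_p$, $1<p\le 2$, with $s=p/(p-1)$, it suffices that $\sum\beta_n^s=\sum\theta_n^s=\sum r_n^{s^2}=\infty$, where $\beta_n$ is the weight of the first mapping, $\theta_n$ is the effective forward step, and $r_n$ is the resolvent parameter. In infinite-dimensional $L_p$ these conditions are also necessary for convergence for all data, provided that $\{r_n\}$ is nonincreasing and one of the two mappings has weights bounded away from zero. Convergence for all data in all smooth, 2-uniformly convex spaces holds exactly when none of the three sequences tends to zero.

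## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $E$, $J:E\to E^*$ is the normalized duality mapping, and $F(T)$ is the fixed point set of $T:C\to C$. The functional $\phi$ and the generalized projection $\Pi_C$ are recalled in Section 2. For $A:C\to E^*$ and $f:C\times C\to\mathbb R$, write
$$VI(C,A)=\{u\in C:\langle y-u,Au\rangle\ge0\ \ \forall y\in C\},\qquad EP(f)=\{u\in C:f(u,y)\ge0\ \ \forall y\in C\}.$$
The operator $A$ is $\alpha$-inverse-strongly-monotone if $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. The usual hypotheses on $f$ are those of Blum and Oettli [1]:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

In 2008, Iiduka and Takahashi [2] analysed the step $x\mapsto\Pi_CJ^{-1}(Jx-\lambda Ax)$ under the extra assumption
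$$\|Ay\|\le\|Ay-Au\|\qquad(y\in C,\ u\in VI(C,A)).\tag{1.1}$$
The shrinking projection method of Takahashi, Takeuchi and Kubota [3] dates from the same year. Takahashi and Zembayashi [4] applied it to equilibrium problems in Banach spaces, and Cholamjiak [5] combined it with the step of [2].

In 2009, Chuayjan and Thianwan [6] considered the following scheme, where $x_0\in E$, $C_1=C$ and $x_1=\Pi_Cx_0$:
$$\begin{gathered}
w_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\\
y_n=\Pi_CJ^{-1}(\delta_nJx_n+(1-\delta_n)Jw_n),\\
z_n=J^{-1}(\alpha_nJx_n+\beta_nJTx_n+\gamma_nJSy_n),\\
u_n\in C,\qquad f(u_n,y)+\tfrac1{r_n}\langle y-u_n,Ju_n-Jz_n\rangle\ge0\quad\forall y\in C,\\
C_{n+1}=\{z\in C_n:\phi(z,u_n)\le\phi(z,x_n)\},\qquad x_{n+1}=\Pi_{C_{n+1}}x_0.
\end{gathered}\tag{1.2}$$
We have inserted $\Pi_C$ in the second line so that $Sy_n$ makes sense. This changes nothing whenever the scheme of [6] is defined. Put
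$$F=F(T)\cap F(S)\cap EP(f)\cap VI(C,A),\qquad \theta_n=\gamma_n(1-\delta_n)\lambda_n .$$
Theorem 3.1 of [6] gives $x_n\to\Pi_Fx_0$ in a 2-uniformly convex, uniformly smooth space. It assumes (1.1), a small enough upper bound on $\lambda_n$, and that $\alpha_n\beta_n$, $\alpha_n\gamma_n$, $1-\delta_n$, $\lambda_n$ and $r_n$ are eventually bounded away from zero.

Several of these hypotheses have been relaxed for related schemes. Kimura and Takahashi [7] showed that a shrinking projection method needs the weight of the mappings to stay away from zero only along a subsequence. Kimura and Nakajo [8] and Nakajo [9] treated variational inequalities without (1.1). The forward step estimate that we use in its place is known; see Bùi and Combettes [10, Proposition 2.1(vi)]. Recently, Uba [11] treated countable families of constraints, with fixed positive weights and $\inf r_n>0$.

Parameters that tend to zero have been studied for iterations without shrinking sets. For the proximal point algorithm in Hilbert space, Brézis and Lions [12] used $\sum r_n^2=\infty$ in general and $\sum r_n=\infty$ for subdifferentials. The preprint [13] treats vanishing resolvent parameters in a viscosity iteration.

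In this paper we ask how fast the parameters of (1.2) may tend to zero. The answer depends on the smoothness of $E$. Theorem 3.1 gives sufficient conditions in every smooth, 2-uniformly convex space, and it contains the theorem of [6]. Our principal result is Theorem 3.3. Let $E$ be an infinite-dimensional $L_p$ space, $1<p\le2$, and let $s=p/(p-1)$. Suppose that $\{r_n\}$ is nonincreasing and that $\inf\beta_n>0$ or $\inf\gamma_n>0$. Then (1.2) converges to $\Pi_Fx_0$ for all admissible data (defined in Section 3) if and only if
$$\sum\beta_n^{s}=\sum\theta_n^{s}=\sum r_n^{s^2}=\infty.\tag{1.3}$$
Theorem 3.4 gives the exact condition when the space is left unspecified. Theorem 3.5 shows that $s^2$ drops to $s$ when the equilibrium problem is a convex minimization problem. We know of no published necessary and sufficient conditions of this kind for shrinking projections in $L_p$.

The sufficiency proof starts from the summability of $\phi(x_{n+1},x_n)$, whose Hilbert space form is standard [14]. Necessity is the harder part. Its construction introduces new coordinates one at a time, as in the lower bounds of [15], and merges them by size in a way reminiscent of [16].

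## 2. Preliminaries

Let $E$ be smooth and 2-uniformly convex. Then $E$ is reflexive and strictly convex, and $J$ is a homogeneous, norm-to-weak continuous bijection [17]. Set
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
For a smooth space, 2-uniform convexity is equivalent to the existence of $\mu>0$ with
$$\phi(x,y)\ge\mu\|x-y\|^2\qquad(x,y\in E);\tag{2.1}$$
see [18]. We let $\mu$ denote the largest such constant. Expanding the definition gives
$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle.\tag{2.2}$$
If $Jz=\sum_ic_iJv_i$ is a finite convex combination, averaging (2.2) yields
$$\sum_ic_i\phi(x,v_i)=\phi(x,z)+\sum_ic_i\phi(z,v_i).\tag{2.3}$$

The unique minimizer of $\phi(\cdot,x)$ over a set $D$ is denoted by $\Pi_Dx$. A mapping $T:C\to C$ is *relatively quasi-nonexpansive* if $F(T)\ne\emptyset$ and $\phi(u,Tx)\le\phi(u,x)$ for $u\in F(T)$ and $x\in C$. It is *closed* if its graph is norm closed.

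**Lemma 2.1** ([19]). *If $D$ is nonempty, closed and convex, then $\Pi_Dx$ exists. A point $z\in D$ equals $\Pi_Dx$ if and only if $\langle y-z,Jz-Jx\rangle\ge0$ for all $y\in D$. In that case $\phi(y,z)+\phi(z,x)\le\phi(y,x)$ for $y\in D$.*

**Lemma 2.2** ([1, 4]). *If $f$ satisfies (A1)–(A4), $r>0$ and $z\in E$, there is $u\in C$ with $f(u,y)+r^{-1}\langle y-u,Ju-Jz\rangle\ge0$ for all $y\in C$.*

This point is unique, by (A2) and the strict monotonicity of $J$.

We measure smoothness by the nondecreasing function
$$\Delta(t)=\inf\{\phi(x,y):\|x\|,\|y\|\le1,\ \|Jx-Jy\|\ge t\},\qquad t\in[0,\infty],$$
where $\inf\emptyset=\infty$. By homogeneity,
$$\phi(x,y)\ge R^2\Delta(\|Jx-Jy\|/R)\quad(\|x\|,\|y\|\le R),\qquad \Delta(t/3)\le\Delta(t)/9.\tag{2.4}$$
Let $\Psi$ be $\Delta$ or $\Delta\circ\Delta$. A nonnegative sequence $\{t_n\}$ is called *$\Psi$-divergent* if it does not tend to zero, or if every tail of $\sum\Psi(\varepsilon t_n)$ diverges for every $\varepsilon>0$.

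From now on $1<p\le2$ and $s=p/(p-1)$. The space $E$ is *$p$-uniformly smooth* if, for some $k$, we have $\frac12(\|x+v\|+\|x-v\|)\le1+k\|v\|^p$ whenever $\|x\|=1$. The spaces $L_p$ are $p$-uniformly smooth and satisfy (2.1) with constant $p-1$ [18, 20]. We include a proof of the following standard estimate.

**Lemma 2.3.** *If $E$ is $p$-uniformly smooth, then $\Delta(t)\ge ct^s$ for some $c>0$.*

*Proof.* Let $\|x\|,\|v\|\le1$ and $m=\frac12(\|x+v\|+\|x-v\|)-\|x\|$. Then $0\le m\le\|v\|$ and $m\|x\|\le k\|v\|^p$. With $k'=4k+4$,
$$\phi(x+v,x)\le\|x+v\|^2+\|x-v\|^2-2\|x\|^2\le2(\|x\|+m)^2+2\|v\|^2-2\|x\|^2\le k'\|v\|^p.$$
Suppose that $\|y\|\le1$ and $\|Jx-Jy\|\ge t$. Choose $v$ of norm $h=(t/k')^{s-1}\le1$ with $\langle v,Jy-Jx\rangle\ge ht$. By (2.2),
$$0\le\phi(x+v,y)\le k'h^p+\phi(x,y)-2ht=\phi(x,y)-ht.\qquad\square$$

The last two lemmas are needed only for necessity. The first builds a mapping with prescribed values.

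**Lemma 2.4.** *Let $C\subset\ell_p$ be closed and convex with $J(C)$ convex, and let $K\subset C$ be nonempty, compact and convex. Let $x_n\in C$ be distinct points with $x_n\to q$ and $x_n\neq q$. Let $v_n\in C$ satisfy $\phi(z,v_n)<\phi(z,x_n)$ for all $z\in K$. Assume that either*

(a) *$v_n\to q$ and $q\in K$, or*

(b) *$\{Jv_n\}$ is bounded and has no norm convergent subsequence.*

*Then some closed relatively quasi-nonexpansive $T:C\to C$ has $F(T)=K$ and $Tx_n=v_n$ for all $n$.*

*Proof.* In $\ell_p$ the map $J$ is a homeomorphism, and $\Pi_K$ is continuous because $K$ is compact. Choose disjoint closed balls $B_n$ centred at $x_n$, not containing $q$, with radii tending to zero. Take them so small that $\phi(z,v_n)<\phi(z,x)$ for $z\in K$ and $x\in B_n$. In particular, $B_n\cap K=\emptyset$.

Let $g_n:\ell_p\to[0,1]$ be continuous, equal to $1$ at $x_n$ and to $0$ outside $B_n$. Put $T=\Pi_K$ outside the balls, and
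$$JTx=(1-g_n(x))J\Pi_Kx+g_n(x)Jv_n\qquad(x\in C\cap B_n).$$
Then $T$ maps $C$ into $C$ and fixes the points of $K$. By (2.3) and Lemma 2.1, $\phi(z,Tx)<\phi(z,x)$ for $z\in K$ and $x\notin K$. So $F(T)=K$ and $T$ is relatively quasi-nonexpansive.

The map $T$ is continuous except possibly at $q$, and $Tq=\Pi_Kq$. Let $x_k'\to q$ and $Tx'_k\to y$. If infinitely many $x'_k$ lie outside the balls, then $y=\Pi_Kq$. Otherwise we may assume that $x_k'\in B_{n_k}$, $n_k\to\infty$ and $g_{n_k}(x_k')\to\bar g$. In case (a), $y=q=Tq$. In case (b), $\bar g>0$ would force $\{Jv_{n_k}\}$ to converge, so $\bar g=0$ and $y=Tq$. $\square$

The next lemma is the combinatorial core of the paper. Its point is that the sums in (P2) stay bounded even when $\sum t_n=\infty$. Inequalities between vectors are coordinatewise.

**Lemma 2.5.** *Let $L\ge1$, $m>0$, $t_n\ge0$ and $\sum t_n^s<\infty$. There are $c>0$, numbers $\sigma_n\ge0$ and $h_n>0$ with $h_n\ge ct_n$, and finitely supported unit vectors $e_n\ge0$ in $\ell_s$, such that $a_1=0$, $a_{n+1}=a_n+h_ne_n$ satisfy:*

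- (P1) *$a_n$ coincides with $\sigma_ne_n$ on the support of $e_n$;*
- (P2) *$a_{n+1}=\sum_{k\in I_n}(\sigma_k+h_k)e_k$ for some $I_n\subset\{1,\dots,n\}$, where the summands have disjoint supports and $\sum_{k\in I_n}(\sigma_k+h_k)\le m$.*

*In particular, $a_n$ increases to a norm limit $a$ with $\|a\|\le m$. Call $n$ simple if $\sigma_n=0$ and $h_n=ct_n$. Either one of the following can be required in addition:*

(i) *when all $t_n>0$: $h_n=ct_n$ for all $n$, and $e_n\to0$ weakly;*

(ii) *$a\ge(\sigma_n+Lh_n)e_n$ for every $n$ that is not simple.*

*Proof.* By homogeneity we may rescale $\{t_n\}$, take $c=1$, and prove only that the sums in (P2) are bounded. Put
$$W_l=\prod_{j=0}^l(1+2^{-j/s})^s,\qquad W=\lim_lW_l<\infty,\qquad k_0=\lceil4^s\rceil,$$
and assume that $W\sum t_n^s\le1$. The summands in (P2) are called the current *blocks*. A block has *level* $l\ge0$ if its norm lies in $(4^{-l-1},4^{-l}]$. Level $l$ is *full* if it contains $k_02^l$ blocks.

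(i) At step $n$, look for full levels $l$ with $4^{-l}\ge t_n$.

- If there is none, let $e_n$ be an unused coordinate vector and let $\sigma_n=0$.
- Otherwise take the least such $l$, remove its blocks, and write their sum as $\sigma_ne_n$.

In both cases put $h_n=t_n$ and add the block $(\sigma_n+t_n)e_n$.

We claim that after step $n$ every block has a level, level $l$ has at most $k_02^l$ blocks, and
$$P:=\sum_{\text{blocks }v}W_{\operatorname{level}(v)}\|v\|^s\le W\sum_{k\le n}t_k^s\le1 .$$
In the first case the new block has a level $l$ with $4^{-l}\ge t_n$, which was not full, and $P$ grows by at most $Wt_n^s$. In the second case,
$$\sigma_n>(k_02^l)^{1/s}4^{-l-1}\ge2^{l/s}4^{-l},\qquad\text{so}\qquad t_n\le2^{-l/s}\sigma_n.\tag{2.5}$$
Hence $(\sigma_n+t_n)^s\le W_l\sigma_n^s\le P\le1$, and the new block has a level $l'<l$. That level was not full, by the minimality of $l$. Moreover $W_{l'}(\sigma_n+t_n)^s\le W_l\sigma_n^s$, so $P$ does not grow. This proves the claim.

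The norms of the blocks therefore add up to at most $\sum_lk_02^l4^{-l}=2k_0$. Each merger lowers the level, so each coordinate lies in the support of only finitely many $e_n$. Thus $e_n\to0$ weakly.

For use in (ii), note that (2.5) gives $2^{-l}<\sigma_n^{1/2}$ and then $t_n\le\sigma_n^{1+1/(2s)}$. So at a merger
$$h_n/\sigma_n\le t_n^{1/(2s+1)}.\tag{2.6}$$

(ii) If $t_1=0$, replace it by a positive number before rescaling. Let $\varepsilon_j=(L/(L+1))^j$, so that $\sum_{i>j}\varepsilon_i=L\varepsilon_j$. Choose $1=n_0<n_1<\cdots$ such that
$$t_n^{1/(2s+1)}\le\varepsilon_j\quad(n\ge n_j),\qquad t_{n_j}\le\varepsilon_jt_1 .$$
Call $n\ge2$ *special* if it is one of the $n_j$ or if $t_n=0$. At a special $n\in[n_j,n_{j+1})$, merge all blocks by setting
$$\sigma_n=\|a_n\|,\qquad e_n=a_n/\sigma_n,\qquad h_n=2^{n_j-n}\varepsilon_j\sigma_n .$$
Since $\sigma_n\ge t_1$, we have $h_n\ge t_n$. The resulting block is set aside, without a level, until the next special step. At the other steps apply the rule of (i) to the remaining blocks. The claim in (i) continues to hold for them.

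Let $Q$ be $P$ plus the $s$th power of the norm of the block set aside. An ordinary step adds at most $Wt_n^s$ to $Q$. A special step multiplies $Q$ by at most $(1+h_n/\sigma_n)^s$, and these ratios $h_n/\sigma_n$ have sum at most $2(L+1)$. Hence $Q$ is bounded, and so are the sums in (P2).

If $n\in[n_j,n_{j+1})$ and $\sigma_n>0$, then $h_n\le\varepsilon_j\sigma_n$, by construction or by (2.6). The later special steps give
$$a\ge\prod_{i>j}(1+\varepsilon_i)\,a_n\ge(1+L\varepsilon_j)\sigma_ne_n\ge(\sigma_n+Lh_n)e_n .$$
Likewise $a\ge(1+L)a_2\ge Lh_1e_1$. All remaining indices are simple. $\square$

## 3. Main Results

In this section the control sequences always satisfy
$$\alpha_n,\beta_n,\gamma_n,\delta_n\in[0,1],\quad\alpha_n+\beta_n+\gamma_n=1,\quad r_n>0,\quad\lambda_n>0,\quad b:=\sup\lambda_n<\infty .$$
The data $(C,f,A,T,S,x_0)$ are called *admissible* if:

- $f$ satisfies (A1)–(A4);
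- $A$ is $\alpha$-inverse-strongly-monotone with $b<2\alpha\mu$;
- $T,S:C\to C$ are closed and relatively quasi-nonexpansive;
- $F\ne\emptyset$.

We say that (1.2) *always converges in $E$* if $x_n\to\Pi_Fx_0$ for all admissible data in $E$.

**Theorem 3.1.** *Let $E$ be smooth and 2-uniformly convex, and let the data be admissible. Suppose that $\{\beta_n\}$ and $\{\theta_n\}$ are $\Delta$-divergent and that $\{r_n\}$ is $\Delta\circ\Delta$-divergent. Then the sequences $\{x_n\}$ and $\{u_n\}$ of (1.2) converge strongly to $\Pi_Fx_0$.*

*Proof.* Fix $u\in F$. The argument has six steps.

*Step 1. A descent inequality.* Suppose that $x_n\in C$ is defined, and put
$$D_n=\phi(u,x_n)-\phi(u,w_n),\qquad G_n=\phi(u,x_n)-\phi(u,u_n).$$
Since $u\in VI(C,A)$,
$$\langle w_n-u,Ax_n\rangle\ge\langle w_n-u,Ax_n-Au\rangle\ge\alpha\|Ax_n-Au\|^2-\|w_n-x_n\|\|Ax_n-Au\|\ge-\frac{\|w_n-x_n\|^2}{4\alpha}.$$
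So (2.2), Lemma 2.1 and (2.1) give
$$D_n\ge\phi(w_n,x_n)+2\lambda_n\langle w_n-u,Ax_n\rangle\ge\Big(\mu-\frac b{2\alpha}\Big)\|w_n-x_n\|^2.\tag{3.1}$$
By Lemma 2.1 and (2.3),
$$\phi(z,y_n)\le\delta_n\phi(z,x_n)+(1-\delta_n)\phi(z,w_n)\qquad(z\in C).\tag{3.2}$$
Thus $\phi(u,Sy_n)\le\phi(u,x_n)-(1-\delta_n)D_n$. The definition of $u_n$ and (A2) give
$$\langle u-u_n,Ju_n-Jz_n\rangle\ge r_nf(u,u_n)\ge0 .$$
Expanding $\phi(u,z_n)$ once by (2.2) and once by (2.3), we obtain
$$G_n\ge\phi(u_n,z_n)+2r_nf(u,u_n)+\beta_n\phi(z_n,Tx_n)+\gamma_n\phi(z_n,Sy_n)+\theta_n\frac{D_n}{\lambda_n}.\tag{3.3}$$
Every term on the right is nonnegative. The inequality defining $C_{n+1}$ is affine in $z$. By induction, each $C_n$ is closed and convex and contains $F$, so the scheme is well defined.

*Step 2. The sequences $x_n$, $u_n$, $z_n$ have a common limit.* For $k\ge n$, Lemma 2.1 gives
$$\phi(x_k,x_n)\le\phi(x_k,x_0)-\phi(x_n,x_0),\qquad\phi(x_n,x_0)\le\phi(u,x_0).\tag{3.4}$$
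By (2.1), $\{x_n\}$ is a Cauchy sequence. Let $q\in C$ be its limit. We also have
$$\sum\phi(x_{n+1},u_n)\le\sum\phi(x_{n+1},x_n)<\infty,\tag{3.5}$$
so $u_n\to q$ and $Ju_n-Jx_n\to0$ weakly. By (2.2),
$$G_n\le2\langle u-x_n,Ju_n-Jx_n\rangle.\tag{3.6}$$
Hence $G_n\to0$. By (3.3), $z_n\to q$, and so $Ju_n-Jz_n\to0$ weakly.

*Step 3. Choice of subsequences.* Let $R>0$ bound the norms of $u,x_n,u_n,z_n$. At least one of $Ju_n$ and $Jx_n$ is at distance at least $\frac12\|Ju_n-Jx_n\|$ from $Jx_{n+1}$. So (2.4) and (3.5) give
$$\sum\Delta\Big(\frac{\|Ju_n-Jx_n\|}{2R}\Big)<\infty.\tag{3.7}$$
By (3.3) and (3.6), $R^2\Delta(\|Ju_n-Jz_n\|/R)\le4R\|Ju_n-Jx_n\|$. With (2.4) and (3.7), this yields
$$\sum(\Delta\circ\Delta)\Big(\frac{\|Ju_n-Jz_n\|}{3R}\Big)<\infty.\tag{3.8}$$

Let $\{t_n\}$ be $\Delta$-divergent. Then $(Ju_n-Jx_n)/t_n\to0$ weakly along a subsequence on which $t_n>0$. This is clear if $t_n\not\to0$. Otherwise, (3.7) shows that for each $\varepsilon>0$ we have $\|Ju_n-Jx_n\|<2R\varepsilon t_n$ infinitely often. By (3.6), it follows that
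$$G_n/t_n\to0\quad\text{along a subsequence}.\tag{3.9}$$
In the same way, (3.8) shows that
$$(Ju_n-Jz_n)/r_n\to0\quad\text{weakly along a subsequence}.\tag{3.10}$$

*Step 4. $q\in F(T)\cap F(S)\cap VI(C,A)$.* Take $t_n=\beta_n$ in (3.9). By (3.3), $Tx_n\to q$ along a subsequence, so $Tq=q$.

Next take $t_n=\theta_n\le b\gamma_n$. Along the corresponding subsequence, $Sy_n\to q$ and $D_n/\lambda_n\to0$. Then $w_n\to q$ by (3.1), and $y_n\to q$ by (3.2) with $z=q$. Hence $Sq=q$.

Divide the first inequality of (3.1) by $\lambda_n$ and pass to the limit along this subsequence. Since $A$ is continuous, $\langle q-u,Aq\rangle\le0$. As $\langle q-u,Au\rangle\ge0$, inverse strong monotonicity forces $Aq=Au$ and $\langle q-u,Au\rangle=0$. Therefore $\langle y-q,Aq\rangle=\langle y-u,Au\rangle\ge0$ for all $y\in C$.

*Step 5. $q\in EP(f)$.* For $y\in C$ we have $f(y,u_n)\le\langle y-u_n,Ju_n-Jz_n\rangle/r_n$. By (3.10) and (A4), $f(y,q)\le0$. Apply this to $y^t=ty+(1-t)q$, $0<t\le1$:
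$$0=f(y^t,y^t)\le tf(y^t,y)+(1-t)f(y^t,q)\le tf(y^t,y).$$
Now (A3) gives $f(q,y)\ge0$.

*Step 6. $q=\Pi_Fx_0$.* By (3.4) and its proof, $\phi(q,x_0)\le\phi(z,x_0)$ for all $z\in\bigcap_nC_n$. So $q$ is the unique minimizer of $\phi(\cdot,x_0)$ on this closed convex set. The set contains $F$, and $q\in F$. $\square$

Lemma 2.3 now gives the following.

**Corollary 3.2.** *If $E$ is 2-uniformly convex and $p$-uniformly smooth and (1.3) holds, then (1.2) always converges in $E$.*

Theorem 3.1 contains [6, Theorem 3.1]. There $\beta_n,\theta_n,r_n$ do not tend to zero, and $b<c^2\alpha/2$, where $c$ satisfies $\langle x-y,Jx-Jy\rangle\ge\frac{c^2}2\|x-y\|^2$. Integrating along a segment gives $\mu\ge c^2/2$, so the data of [6] are admissible.

We now show that the exponents in (1.3) are exact.

**Theorem 3.3.** *Let $E$ be an infinite-dimensional $L_p$ space, $1<p\le2$.*

(a) *If (1.2) always converges in $E$, then $\sum\beta_n^s=\sum\gamma_n^s=\infty$. The converse holds if $\liminf r_n>0$ and $\liminf(1-\delta_n)\lambda_n>0$.*

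(b) *Suppose that $\inf\beta_n>0$ or $\inf\gamma_n>0$, and that $\{r_n\}$ is nonincreasing. Then (1.2) always converges in $E$ if and only if (1.3) holds.*

*Proof.* Sufficiency follows from Corollary 3.2. For necessity we construct admissible data with $\lim x_n\notin F$ in three cases:

- Case I: $\sum\beta_n^s<\infty$ or $\sum\gamma_n^s<\infty$.
- Case II: $\sum\theta_n^s<\infty$.
- Case III: $\sum r_n^{s^2}<\infty$ and $\{r_n\}$ is nonincreasing.

In Cases II and III, fix $\Lambda\ge1$ with $\inf\beta_n\ge1/\Lambda$ or $\inf\gamma_n\ge1/\Lambda$. In Case I let $\Lambda=1$. Put
$$c_0=\frac{p-1}2,\qquad\kappa=\frac{2^s}{c_0},\qquad L=\kappa\Lambda .$$
We first prescribe points $x_n$ and $u_n$, and then find data that generate them.

*Step 1. The setting.* A sequence of disjointly supported unit functions spans an isometric copy of $\ell_p$ in $E$. Their images under $J$ span the dual copy of $\ell_s$, and $J$ acts between these copies as the duality mapping of $\ell_p$. So we may take $E=\ell_p$.

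Index the coordinates by $\mathbb N$ and three further symbols $o,d,g$. These symbols also denote the corresponding unit vectors of $\ell_p$ and $\ell_s$. Let
$$C=\{x:x(d)\ge0\}.$$
Then $J(C)$ is a half-space. Write $[t]=|t|^{s-1}\operatorname{sgn}t$, applied coordinatewise to vectors. For $0\ne\xi\in\ell_s$,
$$J[\xi]=\|\xi\|^{s-2}\xi,\qquad J^{-1}\xi=\|\xi\|^{2-s}[\xi].\tag{3.11}$$

*Step 2. The points $x_n$.* In Case I, let $\{t_n\}$ be whichever of $\{\beta_n\},\{\gamma_n\}$ is $s$-summable. We shall take $A=0$, $f=0$, and the other mapping equal to the identity. Steps with $t_n=0$ then change nothing and may be deleted. If only finitely many steps remain, a counterexample is immediate: on a line through the origin, the zero mapping gives $x_{n+1}=(1-t_n/2)x_n\not\to0$ for $x_1\neq0$. So assume that all $t_n>0$.

In Case II let $t_n=\theta_n$. In Cases I and II put $\chi_n=0$.

In Case III let $\vartheta=1-1/(4L)$, $\hat r_n=\frac18\max\{r_n/r_1,1/n\}$ and $\chi_1=1/4$. Call $n$ a *$g$-step* if $\vartheta\chi_n\ge\hat r_{n+1}$. Put $\chi_{n+1}=\vartheta\chi_n$ at $g$-steps and $\chi_{n+1}=\chi_n$ otherwise. Then $1$ is a $g$-step, and $\chi_n\ge\hat r_n$ for all $n$. Since $\hat r_n\ge1/(8n)$, infinitely many indices are not $g$-steps.

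Along the $g$-steps $\chi_n$ is geometric, and elsewhere $\chi_n<\hat r_{n+1}/\vartheta$. Hence $\sum\chi_n^{s^2}<\infty$. Define
$$t_n=r_n(2\chi_n)^{s-1}\le r_n/2 .$$
Since $r_n\le8r_1\chi_n$, we have $\sum t_n^s<\infty$ in this case too.

Apply Lemma 2.5 along the indices that are not $g$-steps, which means all indices in Cases I and II. Use (i) in Case I and (ii) otherwise. Take $m\le1/\kappa$, and in Case III also $m^s\le\chi_1^s-\chi_2^s$. At a $g$-step, which is not counted as simple, put
$$a_{n+1}=a_n,\qquad e_n=g,\qquad\sigma_n=-\chi_n,\qquad h_n=\chi_n/(4L).$$
Then $\kappa h_n\le1$ for all $n$, and $h_n\to0$. Define
$$\xi_n=\rho_n^{-1}o-\chi_ng+a_n,\qquad x_n=[\xi_n],$$
where $\rho_n\ge1$ is the unique solution of $\rho_n=\|\xi_n\|^{s-2}$. This solution is a continuous nondecreasing function of $\chi_n^s+\|a_n\|^s\le1$.

By (3.11), $Jx_n=\rho_n\xi_n$. Its $o$-coordinate is $1$, so $1\le\|\xi_n\|^s\le2$ and $1\le\rho_n\le2$. The points $x_n$ converge to a point $q$ that equals $[a]$ on $\mathbb N$ and has $q(d)=q(g)=0$. Apart from the coordinate $o$, step $n$ adds $h_ne_n$ to $\xi_n$. Hence the $x_n$ are distinct and differ from $q$, and
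$$\langle x_k,e_n\rangle\ge\langle x_{n+1},e_n\rangle=[\sigma_n+h_n]\qquad(k>n).\tag{3.12}$$

The ratios $t_n/h_n$ are bounded. Fix $\varepsilon>0$ so small that $\varepsilon b<2\mu$ and, for all $n$,
$$\varepsilon t_n\le h_n/\Lambda,\qquad\text{and in Case III also}\qquad\varepsilon r_n\le\chi_n/(4\Lambda).$$
In particular, $\varepsilon t_n\le1/2$. Put $\tau_n=\varepsilon t_n/\rho_n$.

*Step 3. The points $u_n$.* Fix $n$, and drop it from $\xi,\rho,e,\sigma,h,\tau,\chi$. For $\omega\in\ell_s$ let
$$\Gamma(\omega)=\frac\rho2\big(\|\xi+\omega\|^2-\|\xi\|^2\big).$$
If $Jv=Jx_n+\rho\omega$, then
$$\phi(z,v)-\phi(z,x_n)=2\rho\big(\Gamma(\omega)-\langle z,\omega\rangle\big).\tag{3.13}$$
We use two estimates:
$$\Gamma(\omega)\le\frac{\|\xi+\omega\|^s-\|\xi\|^s}s,\qquad\Gamma(\eta e)\ge\int_0^\eta[\sigma+c_0t]\,dt\quad(0\le\eta\le1).\tag{3.14}$$
The first is the concavity of $t\mapsto t^{2/s}$. For the second, put $N_\eta=\|\xi+\eta e\|\le2N_0$. The derivative of $\Gamma(\eta e)$ is $[k(\eta)]$, where $k(\eta)=(N_0/N_\eta)^{2-p}(\sigma+\eta)$. We have $k(0)=\sigma$ and
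$$k'(\eta)=\Big(\frac{N_0}{N_\eta}\Big)^{2-p}\Big(1-(2-p)\frac{|\sigma+\eta|^s}{N_\eta^s}\Big)\ge c_0 ,$$
which proves the estimate. The same computation in the direction $d$ gives $\Gamma(\tau d)\ge c_0^{s-1}\tau^s/s$.

We look for a positive zero $\eta_n$ of
$$\Phi(\eta)=\Gamma(\tau d+\eta e)-\eta[\sigma+h].$$

Suppose first that $n$ is simple, so that $\sigma=0$ and $h=ct_n>0$. Then $\Phi(0)>0$ and $\Phi(\tau)\le2\tau^s/s-\tau h^{s-1}\le0$. Choose a zero $\eta_n\in(0,\tau]$. It satisfies
$$\Lambda\eta_n\le h,\qquad \eta_nh^{s-1}\ge\Gamma(\tau d)\ge c_0^{s-1}(\varepsilon t_n/2)^s/s .$$

Suppose next that $n$ is not simple. For $x\le y$ of the same sign, $[y]-[x]\ge(y-x)^{s-1}$. Hence
$$\Phi(h)\le\frac{\tau^s}s-\int_0^h\big([\sigma+h]-[\sigma+t]\big)dt\le\frac{\tau^s-h^s}s\le0 .$$
Since $\Gamma(\tau d+\eta e)\ge\Gamma(\eta e)$, we also have
$$c_0\Phi(\kappa h)\ge\int_0^{2^sh}\big([\sigma+t]-[\sigma+h]\big)dt .$$
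Let $D$ be the maximum of the derivative of $t\mapsto[\sigma+t]$ for $0\le t\le h$. For $h\le t\le2^sh$ this derivative is at least $2^{2-s}D$. This is clear if $\sigma\ge0$, and at a $g$-step it follows from $2^sh\le\chi/2$. So the last integral is at least
$$\tfrac12Dh^2\big(2^{2-s}(2^s-1)^2-1\big)\ge0 .$$
Choose a zero $\eta_n$ with $h\le\eta_n\le\kappa h$.

In both cases, for a constant $c'>0$ independent of $n$,
$$c't_n\le\eta_n\le\kappa h_n.\tag{3.15}$$
In Cases II and III we also have, by Lemma 2.5(ii) and (3.12),
$$[\sigma_n+\Lambda\eta_n]\le\langle q,e_n\rangle\ \text{ if $n$ is not a $g$-step},\qquad\Lambda\eta_n\le\chi_n/4\ \text{ if it is}.\tag{3.16}$$
Define $u_n\in C$ by
$$Ju_n=Jx_n+\varepsilon t_nd+\rho_n\eta_ne_n.\tag{3.17}$$
By (3.12), (3.13) and $\Phi(\eta_n)=0$,
$$H_n:=\{z:\phi(z,u_n)\le\phi(z,x_n)\}=\{z:\langle z-x_{n+1},\nu_n\rangle\ge0\},\qquad\nu_n=e_n+\frac{\tau_n}{\eta_n}d .$$

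*Step 4. The projections.* Let $M=\sup\tau_n/\eta_n$, which is finite by (3.15). Define $x_0$ by $Jx_0=Jx_1-3Md$. By Lemma 2.1, $x_1=\Pi_Cx_0$. We claim that
$$x_{n+1}=\Pi_{C\cap H_1\cap\dots\cap H_n}x_0.\tag{3.18}$$
The point $x_{n+1}$ belongs to this set by (3.12). Moreover,
$$Jx_{n+1}-Jx_0=\rho_{n+1}a_{n+1}+(\rho_1\chi_1-\rho_{n+1}\chi_{n+1})g+3Md .$$
In Cases I and II the coefficient of $g$ is zero. In Case III the choice of $m$ gives $\rho_{n+1}\le\rho_1$, so the coefficient lies between $0$ and $1$.

By (P2), the first two terms have the form $\sum_km_ke_k$ with $m_k\ge0$ and $\sum m_k\le3$. Here $k$ runs over the indices of the current blocks and, in Case III, the latest $g$-step. For each such $k$, the points $x_{n+1}$ and $x_{k+1}$ agree on the support of $\nu_k$. So $x_{n+1}$ lies on the boundary of $H_k$. By the choice of $M$,
$$Jx_{n+1}-Jx_0=\sum_km_k\nu_k+m'd\qquad\text{with }m'\ge0 .$$
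Since $x_{n+1}(d)=0$, Lemma 2.1 gives (3.18).

It remains to find admissible data, with $q\notin F$, for which the first four lines of (1.2) send $x_n$ to $u_n$.

*Step 5. The data in Case I.* Define $v_n\in C$ by
$$Jv_n=Jx_n+\varepsilon d+(\rho_n\eta_n/t_n)e_n .$$
The coefficient of $e_n$ lies between $c'$ and $2\kappa c$, and $e_n\to0$ weakly. So $\{Jv_n\}$ is bounded and has no norm convergent subsequence. For large $P$ and all $n$,
$$\phi(Pd,v_n)-\phi(Pd,x_n)=\|v_n\|^2-\|x_n\|^2-2P\varepsilon<0 .$$
Lemma 2.4(b) with $K=\{Pd\}$ provides a mapping that sends $x_n$ to $v_n$. Use it as the mapping with weight $t_n$, with the other data as in Step 2. Then $z_n=u_n$ by (3.17), and $q\notin F=\{Pd\}$.

*Step 6. The data in Cases II and III.* Let $K$ be the segment from $q$ to $q+d$.

In Case II take $f=0$ and $Ax=\varepsilon(x(d)-1)d$. This operator is $(1/\varepsilon)$-inverse-strongly-monotone, and $VI(C,A)=\{x:x(d)=1\}$. It gives
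$$Jy_n=Jx_n+\varepsilon(1-\delta_n)\lambda_nd .$$
Put $\tau_n'=\zeta_n=0$.

In Case III take $A=0$, so that $y_n=x_n$, and
$$f(x,y)=\langle y-x,Bx\rangle,\qquad Bx=\varepsilon\big((1-x(d))g+x(g)d\big).$$
The linear part of $B$ is skew, so (A1)–(A4) hold. We have $B(q+d)=0$, whereas $f(q,q-g)=-\varepsilon$. The fourth line of (1.2) holds if $Jz_n=Ju_n+r_nBu_n$, that is, if
$$Jz_n=Jx_n+\rho_n(\tau_n'd+\eta_ne_n+\zeta_ng),\tag{3.19}$$
where
$$\rho_n\tau'_n=\varepsilon t_n+\varepsilon r_nu_n(g),\qquad\rho_n\zeta_n=\varepsilon r_n(1-u_n(d)).$$
Since $\|Ju_n\|\ge1$, formula (3.11) gives $-(2\chi_n)^{s-1}\le u_n(g)\le0$ and $0\le u_n(d)\le1/2$. Therefore
$$0\le\tau_n'\le\zeta_n\le\chi_n/(4\Lambda).\tag{3.20}$$
This holds trivially in Case II as well.

Suppose that $\inf\beta_n\ge1/\Lambda$. Put
$$k=1/\beta_n\le\Lambda,\qquad\omega_n=k(\tau_n'd+\eta_ne_n+\zeta_ng),\qquad Jv_n=Jx_n+\rho_n\omega_n .$$
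Then $v_n\in C$ and $v_n\to q$. If $n$ is not a $g$-step, (3.14) gives
$$\Gamma(\omega_n)\le\frac{(k\tau_n')^s}s+\int_0^{k\zeta_n}[t-\chi_n]\,dt+\int_0^{k\eta_n}[\sigma_n+t]\,dt .$$
By (3.20), the first two terms add up to at most $(k\zeta_n)^s-k\zeta_n(\chi_n/2)^{s-1}\le0$. By (3.16), the third is less than $k\eta_n\langle q,e_n\rangle=\langle q,\omega_n\rangle$. If $n$ is a $g$-step, then $k(\zeta_n+\eta_n)\le\chi_n/2$, and similarly
$$\Gamma(\omega_n)\le(k\zeta_n)^s-k(\zeta_n+\eta_n)(\chi_n/2)^{s-1}<0=\langle q,\omega_n\rangle .$$
For $z\in K$ we have $\langle z,\omega_n\rangle\ge\langle q,\omega_n\rangle$. So (3.13) gives $\phi(z,v_n)<\phi(z,x_n)$ on $K$. Lemma 2.4(a) provides $T$ with $Tx_n=v_n$ and $F(T)=K$. Take $S=I$.

Suppose instead that $\inf\gamma_n\ge1/\Lambda$. Take $T=I$, $k=1/\gamma_n$ and $Jv_n=Jy_n+\rho_n\omega_n$, and obtain $S$ from Lemma 2.4(a) at the points $y_n$. In Case III nothing changes. In Case II the $y_n$ are distinct and differ from $q$, and they converge to $q$ because $(1-\delta_n)\lambda_n\le\Lambda\theta_n$. Adding $\rho_n\omega_n$ increases $\|Jy_n\|^s$ and $\|Jx_n\|^s$ by the same amount, and $\|Jy_n\|\ge\|Jx_n\|$. By concavity of $t^{2/s}$,
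$$\|Jy_n+\rho_n\omega_n\|^2-\|Jy_n\|^2\le\|Jx_n+\rho_n\omega_n\|^2-\|Jx_n\|^2 .$$
So $\phi(z,v_n)<\phi(z,y_n)$ on $K$, as the lemma requires.

With either choice, $z_n=u_n$ in Case II, and (3.19) holds in Case III. By (3.18), the scheme generates the prescribed sequence. Finally, $q+d\in F$ and $q\notin F$. $\square$

For example, in an infinite-dimensional Hilbert space and under the hypotheses of (b), the exact condition is $\sum\beta_n^2=\sum\theta_n^2=\sum r_n^4=\infty$. In $L_{3/2}[0,1]$ the exponents are $3$, $3$ and $9$. All the counterexamples satisfy (1.1), so restoring that assumption does not change the thresholds. We have not determined the exact conditions when the side hypotheses of Theorem 3.3 fail.

The next theorem shows that no rate of decay is permissible in all spaces at once.

**Theorem 3.4.** *The scheme (1.2) always converges in every smooth, 2-uniformly convex space if and only if none of $\{\beta_n\}$, $\{\theta_n\}$, $\{r_n\}$ tends to zero. If one of them does, the scheme fails in some two-dimensional, hence uniformly smooth, space of this class.*

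*Proof.* Sufficiency is contained in Theorem 3.1. Let one of the three sequences, say $\{t_n\}$, tend to zero. Put
$$\bar t_n=\min\{1,\sup_{k\ge n}t_k\},\qquad c_1=1,\qquad c_{n+1}=c_n^2/16 .$$
Choose a nonatomic probability measure $\nu_0$ on $(0,1]$ with $\nu_0((0,c_{n+1}])\ge\bar t_n$ for all $n$. Let $\nu$ be $\nu_0$ plus Lebesgue measure on $[-2,-1]$. Norm $\mathbb R^2$ by
$$\|(x,y)\|^2=x^2+y^2+\Big(\int|y-vx|\,d\nu(v)\Big)^2 .$$
This norm is smooth because $\nu$ has no atoms. Its functional $\phi$ dominates the squared Euclidean distance, so (2.1) holds.

Let $C=\{(1,t):t\in\mathbb R\}$, identified with $\mathbb R$. Let $j(t)$ be the second coordinate of $J(1,t)$, that is, the derivative of $\frac12\|(1,t)\|^2$. Then $j$ is continuous and strictly increasing, and
$$j(t)=t\quad(-1\le t\le0),\qquad j(t)\ge t+2\nu_0((0,t])\quad(t\ge0).$$
By Lemma 2.1, $Jz$ and $J\Pi_Cz$ have the same second coordinate for every $z$.

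Let $t^*\in(0,1]$ satisfy $j(t^*)=1$, and let $x_0=-1$. According as $t_n$ is $\beta_n$, $\theta_n$ or $r_n$, take
$$T\equiv t^*,\qquad At=\varepsilon(t-t^*)(0,1),\qquad\text{or}\qquad f(t,t')=\varepsilon(|t'-t^*|-|t-t^*|),$$
with the other data trivial. Choose $\varepsilon>0$ so small that the data are admissible and $\varepsilon t_n\le\bar t_n$. Then $F=\{t^*\}$. In each case, if $-1\le x_n<0$, then
$$0\le j(u_n)-j(x_n)\le2\bar t_n,\qquad\text{and hence}\qquad x_n\le u_n\le c_{n+1}.$$

We show by induction that $-1\le x_n\le-c_n$. Let $z=-c_{n+1}$. It lies between $x_n$ and $t^*$, so $z\in C_n$. If $u_n\le z$, then $\phi(z,u_n)\le\phi(z,x_n)$ by (2.2). Otherwise,
$$\phi(z,u_n)\le2(u_n-z)(j(u_n)-j(z))\le8c_{n+1}\le(c_n-c_{n+1})^2\le\phi(z,x_n).$$
Thus $z\in C_{n+1}$, and $-1\le x_{n+1}\le z$. Consequently $x_n\not\to t^*$. $\square$

We close with an application to convex minimization. It shows that the exponent $s^2$ comes from bifunctions that are not of this type.

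**Theorem 3.5.** *Restrict the admissible data to $f(x,y)=\psi(y)-\psi(x)$, where $\psi:C\to\mathbb R$ is convex and lower semicontinuous, so that $EP(f)=\operatorname{argmin}_C\psi$.*

(a) *Theorem 3.1 holds with $\{r_n\}$ assumed only to be $\Delta$-divergent.*

(b) *Let $E$ be an infinite-dimensional $L_p$ space, $1<p\le2$, and let $\inf\beta_n>0$ or $\inf\gamma_n>0$. Then $x_n\to\Pi_Fx_0$ for all such data if and only if $\sum\beta_n^s=\sum\theta_n^s=\sum r_n^s=\infty$.*

*Proof.* (a) Only Step 5 in the proof of Theorem 3.1 changes. By (3.3), $2r_n(\psi(u_n)-\psi(u))\le G_n$. Apply (3.9) with $t_n=r_n$. Lower semicontinuity gives $\psi(q)\le\psi(u)$.

(b) Sufficiency follows from (a) and Lemma 2.3. Cases I and II in the proof of Theorem 3.3 use $f=0$ and no monotonicity of $\{r_n\}$. So the first two series must diverge.

If $\sum r_n^s<\infty$, repeat Case II with $t_n=r_n$, $A=0$ and $\psi(x)=\varepsilon|1-x(d)|$. Then $Jz_n=Jx_n+\rho_n\eta_ne_n$, so (3.17) gives $Ju_n-Jz_n=\varepsilon r_nd$. Since $u_n(d)\le1/2$, the vector $-\varepsilon d$ is a subgradient of $\psi$ at $u_n$, and the fourth line of (1.2) holds. Again $x_n\to q\notin F=\{q+d\}$. $\square$
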